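# Pure Differential Privacy with H₂-Calibrated White Noise in Multi-agent Control Systems: Sharp Dependence on the State Dimension and the Role of Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $N$ agents of a discrete-time linear control system share an $n$-dimensional environmental state. This state is to be released without bias, while the agents' initial states and inputs stay $\varepsilon$-differentially private in the $\ell_1$ metric. We study the least possible $\ell_1$ induced norm of the covariance matrix of the released trajectory. The Cramér–Rao bound is $\Delta^2/(N\varepsilon)^2$, where $\Delta^2$ is the largest energy of an impulse response over the horizon. We prove that additive uncorrelated noise comes within a factor $O(n)$ of this bound for every system, stable or not, and every horizon, and that the order $n$ cannot be improved. The standard Laplace mechanisms can miss the bound by a factor proportional to the horizon. For uniformly damped oscillators we determine the factor up to universal constants, in the worst case over the input matrix. It is $q+\ln(2n)$, where $q$ is the largest number of natural frequencies that are free of resonances at the resolution set by the damping and the horizon.

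**Keywords:** ε-differential privacy, unbiased estimation, multi-agent control systems, H₂ norm, Sidon sets

## 1. INTRODUCTION

Generators in a grid and vehicles in a road network perform better when they know the aggregate state of the system. Broadcasting that state reveals what the participants are doing, so noise is added first. Dynamics make this expensive, because one private action is visible in many later broadcasts.

Two calibrations of the noise are standard (Le Ny and Pappas, 2014). Independent Laplace noise gives pure $\varepsilon$-differential privacy when scaled to the $\ell_1$ norm of the impulse response. Independent Gaussian noise need only be scaled to its $\ell_2$ norm, that is, to the H₂ norm of the system. This is far smaller for systems with long memory, but it gives only $(\varepsilon,\delta)$-privacy, and the variance carries a factor $\ln(1/\delta)$.

Wang, Mitra and Dullerud (2017) asked how accurate an unbiased estimate of the environmental state can be under pure privacy. They proposed the $\ell_1$ induced norm of the covariance matrix as the criterion. Their theorem concerns the components of the average initial state and the average inputs. For these the optimal variance is twice the Cramér–Rao bound, and it is attained by perturbing them with Laplace noise; see also Koufogiannis et al. (2015). The theorem does not determine the optimum for the trajectory of the environmental state itself.

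This article treats the trajectory. Our main result is that **pure privacy can be achieved with white noise calibrated to the H₂ norm, with $\ln(1/\delta)$ replaced by a constant times the state dimension $n$**. Here "white" means uncorrelated with equal variances; the samples are dependent. The constant does not depend on the horizon, the poles or the number of agents. The order $n$ is optimal among all unbiased mechanisms.

Our second result identifies, for uniformly damped oscillators and the worst input matrix, what forces such a factor. The answer is arithmetic. Resonances between natural frequencies, such as $\omega_1+\omega_2=\omega_3$, make privacy cheaper. Without damping and over a long horizon, harmonic frequencies cost a factor of order $\ln n$, whereas rationally independent ones cost a factor of order $n$.

For general linear queries, Hardt and Talwar (2010) and Bhaskara et al. (2012) approximate the least total squared error within polylogarithmic factors. Nikolov et al. (2013) bound the gap between pure and approximate privacy by such factors. Applied to a trajectory, these factors grow with the horizon. Fawaz et al. (2013) treat convolutions under approximate privacy, and Lin et al. (2025) convert approximate into pure privacy by randomized post-processing. For the scalar integrator, the tree mechanism of Dwork et al. (2010) is now known to have the optimal order of per-sample and maximum error (Harrison and Leeman, 2026; Bairaktari et al., 2026). Our criterion is different: it controls the variance of every linear functional of the trajectory at once. Our lower bounds concern this criterion and not the variance of a single sample.

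Section 2 fixes notation. Section 3 gives bounds for linear parametric models, and Section 4 applies them to multi-agent systems. Section 5 concludes, and the two longer proofs are in the appendices.

## 2. PRELIMINARIES

We write $|v|$ for the Euclidean norm and $\|v\|_1$ for the $\ell_1$ norm of a vector. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the induced norms and $\|\cdot\|_F$ is the Frobenius norm. A symmetric matrix satisfies $\|\Sigma\|_2\le\|\Sigma\|_1$. The positive semidefinite order is $\preceq$, and all projections are orthogonal. The notation $f\lesssim g$ means that $f$ is at most a universal constant times $g$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

For a finite set $\mathcal K$ of vectors, a $\delta$-net is a subset that has a point within distance $\delta$ of every point of $\mathcal K$. Its least size is $\mathcal N(\mathcal K,\delta)$. We use the chaining decomposition of Dudley (1967) in the following form.

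**Lemma 1.** Let $\mathcal K$ be a finite subset of the unit ball with $\mathcal N(\mathcal K,\delta)\le A(2/\delta)^d$ for $0<\delta\le1$. There are finitely many sets $\mathcal K^0,\mathcal K^1,\ldots\subseteq\mathcal K\cup(\mathcal K-\mathcal K)$ such that $\mathcal K^j$ has at most $A2^{d(j+1)}$ elements, each of norm at most $2^{1-j}$, and every point of $\mathcal K$ is a sum of one element from each $\mathcal K^j$.

*Proof.* Take smallest $2^{-j}$-nets for $j=0,1,\ldots$ until the net is $\mathcal K$ itself. Let $\mathcal K^0$ be the first net. For $j\ge1$, assign to each point of the $j$th net a nearest point of the previous net, and let $\mathcal K^j$ consist of the differences. ∎

## 3. DIFFERENTIAL PRIVACY AND ESTIMATION IN LINEAR PARAMETRIC MODELS

Let $H\ne0$ be a matrix with $m$ rows and columns $h_j$. The vector $u$ is private, and $Hu$ is to be released. We use the metric form of privacy (Chatzikokolakis et al., 2013), with $\varepsilon=1$ in this section.

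**Definition 1.** A mechanism is a family of laws $\mathbb P_u$ of a random vector $X\in\mathbb R^m$. It is *private* if

$$\mathbb P_u[X\in O]\le e^{\|u-u'\|_1}\,\mathbb P_{u'}[X\in O]$$

for all $u,u'$ and all Borel sets $O$. It is *unbiased* if $\mathbb E_uX=Hu$ for all $u$.

Define

$$V(H)=\inf\ \sup_u\|\mathrm{Cov}_u(X)\|_1,\qquad \Delta=\max_j|h_j|,\qquad \kappa=\|H\|_2/\Delta\ge1,\tag{1}$$

where the infimum is over all private unbiased mechanisms.

### 3.1 Gaussian Noise with Rare Laplace Kicks

For a random vector $Z$ and a vector $h$, let $[h]_Z$ be the least $\beta\in[0,\infty]$ such that

$$\mathbb P[Z+th\in O]\le e^{\beta|t|}\,\mathbb P[Z\in O]\quad\text{for all }t\ne0\text{ and all Borel sets }O.$$

This quantity is absolutely homogeneous in $h$, and applying two shifts in succession shows that it is subadditive. Adding an independent vector to $Z$ cannot increase it. A bound on $[h]_Z$ that holds for several laws also holds for their mixtures.

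**Lemma 2.** Suppose that $\mathbb EZ=0$, $\mathrm{Cov}(Z)\preceq\sigma^2I$ and $[h_j]_Z\le\beta$ for all $j$. Then there is a private unbiased mechanism that adds noise independent of $u$ and has covariance exactly $\beta^2\sigma^2I$.

*Proof.* Let $G'$ be an independent centered Gaussian vector with covariance $\sigma^2I-\mathrm{Cov}(Z)$. Release $X=Hu+\beta(Z+G')$. This is private because $[H(u-u')/\beta]_Z\le\|u-u'\|_1$. ∎

We call such a mechanism *white*. Gaussian noise alone has $[h]_Z=\infty$ for $h\ne0$, but a rare perturbation along $h$ repairs this. A *kick of rate $p$* is a random variable that is drawn from the density $\frac12e^{-|x|}$ with probability $p$ and is zero otherwise.

**Lemma 3.** Let $v_j$ be finitely many unit vectors and let $p_j\in(0,1]$. Let $G$ be a standard Gaussian vector and $\xi_j$ kicks of rates $p_j$, all independent. Then $Z=G+\sum_j\xi_jv_j$ has mean zero, and

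$$\mathrm{Cov}(Z)=I+2\sum_jp_jv_jv_j^\top,\qquad [v_j]_Z\le4+\sqrt{2\ln(1/p_j)}.\tag{2}$$

*Proof.* Only the last inequality needs proof. Fix $j$ and put $p=p_j$. The vector $Z$ is the sum of $(\langle G,v_j\rangle+\xi_j)v_j$ and an independent vector. The scalar coefficient has density $f=(1-p)\varphi+pg$, where $\varphi$ is the standard normal density and $g=\varphi*\frac12e^{-|\cdot|}$. It suffices to bound $|f'|/f$.

We have $|g'|\le g$, and Jensen's inequality gives $g(x)\ge e^{-|x|}/5$. Hence $|f'(x)|/f(x)\le\max\{|x|,1\}$, and also

$$\frac{|f'(x)|}{f(x)}\le1+\frac2p|x|e^{|x|-x^2/2}\le1+\frac{2e}{p}e^{-(|x|-2)^2/2}.$$

The last expression is less than $2$ when $|x|\ge4+\sqrt{2\ln(1/p)}$. ∎

One Gaussian vector serves all the directions. Each direction adds only $2p_j$ to the total variance, and a small rate costs only the square root of a logarithm in privacy.

### 3.2 Performance Bounds on Unbiased Estimators

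**Proposition 4.** For every $H$,

$$\Delta^2\le V(H)\le3\big(5+2\sqrt{\ln\kappa}\big)^2\Delta^2,\tag{3}$$

and the upper bound is achieved by a white mechanism.

*Proof.* Let $|h_j|=\Delta$ and $Y=\langle X,h_j\rangle/\Delta$. For $t>0$, the likelihood ratio $\lambda=d\mathbb P_{te_j}/d\mathbb P_0$ lies in $[e^{-t},e^t]$. Therefore

$$t\Delta=\mathbb E_0[Y(\lambda-1)]\le(e^t-1)\sqrt{\mathrm{Var}_0Y}.$$

Letting $t\to0$ gives the lower bound, which is the Cramér–Rao bound.

For the upper bound, apply Lemma 3 to the directions of the nonzero columns, with $p_j=|h_j|^2/\|H\|_2^2$. Then $\mathrm{Cov}(Z)=I+2HH^\top/\|H\|_2^2\preceq3I$. Since $y\sqrt{\ln(1/y)}\le\frac12$ on $(0,1]$,

$$[h_j]_Z\le|h_j|\Big(4+2\sqrt{\ln\kappa}+2\sqrt{\ln(\Delta/|h_j|)}\Big)\le\Delta\big(5+2\sqrt{\ln\kappa}\big).$$

Lemma 2 completes the proof. ∎

For a dynamical system, $\kappa$ can grow without limit as the memory lengthens. The next proposition removes this dependence. It is proved in Appendix A.

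**Proposition 5.** Let $P_0,\ldots,P_T$ be projections of rank at most $n$ such that

$$\sum_l\big|(P_{s_l}-P_{s_{l+1}})z\big|^2\le4|z|^2\tag{4}$$

for all $z\in\mathbb R^m$ and all $s_0<s_1<\cdots$. If each column of $H$ lies in the range of some $P_s$, then $V(H)\lesssim n\Delta^2$, and this bound is achieved by a white mechanism.

Lower bounds beyond Cramér–Rao come from the packing argument of Hardt and Talwar (2010).

**Lemma 6.** Let $\Pi$ be a projection of rank at most $k$. Suppose that $u_1,\ldots,u_J$, with $J\ge2$, satisfy $\|u_i\|_1\le1$, and that the points $\Pi Hu_i$ are at least $\delta>0$ apart. Then

$$V(H)\ge\frac{\delta^2\ln^2(J/2)}{8k}.\tag{5}$$

*Proof.* Take a private unbiased mechanism with $\|\mathrm{Cov}_u(X)\|_1\le V$ for all $u$, and put $t=\sqrt{8kV}/\delta$. The open balls of radius $t\delta/2$ around the points $t\Pi Hu_i$ are disjoint. By Markov's inequality, $\Pi X$ lies in the $i$th ball with $\mathbb P_{tu_i}$-probability at least $1/2$. Its $\mathbb P_0$-probability of doing so is therefore at least $e^{-t}/2$. Summing over $i$ gives $J\le2e^t$. ∎

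## 4. DIFFERENTIAL PRIVACY AND ESTIMATION IN MULTI-AGENT SYSTEMS

We use the model of Wang, Mitra and Dullerud (2017). Agent $i$ has state $y_i(t)\in\mathbb R^n$ and input $\theta_i(t)\in\mathbb R^n$, and

$$y_i(t+1)=ay_i(t)+b\theta_i(t)+cx(t),\qquad x(t)=\frac1N\sum_{i=1}^Ny_i(t).\tag{6}$$

For a horizon $T\ge1$, the profile of agent $i$ is $D_i=(y_i(0),\theta_i(0),\ldots,\theta_i(T-1))$. Let $D=(D_1,\ldots,D_N)$. With bars denoting averages over the agents,

$$x(t+1)=Mx(t)+b\bar\theta(t),\qquad M=a+c.\tag{7}$$

Thus $(x(0),\ldots,x(T))=H\bar D$, where the columns of $H$ are the impulse responses of (7).

**Definition 2.** An estimator $X$ of the trajectory is $\varepsilon$-differentially private if $\mathbb P_D[X\in O]\le e^{\varepsilon\|D-D'\|_1}\mathbb P_{D'}[X\in O]$ for all $D,D'$ and $O$. We write $V^*$ for the infimum of $\sup_D\|\mathrm{Cov}_D(X)\|_1$ over all such estimators with $\mathbb E_DX=H\bar D$ for all $D$.

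This class contains every unbiased estimator computed from an $\varepsilon$-differentially private release, whether or not the release is additive or causal. We have

$$V^*=\frac{V(H)}{N^2\varepsilon^2}.\tag{8}$$

Indeed, a mechanism in the sense of Definition 1 can be run on $u=N\varepsilon\bar D$ and its output divided by $N\varepsilon$. Conversely, an estimator in the sense of Definition 2 can be run on $D_1=\cdots=D_N=u/(N\varepsilon)$ and its output multiplied by $N\varepsilon$.

### 4.1 Performance Bound for All Systems and Horizons

**Theorem 7.** There is a universal constant $C$ such that, for all $n,a,b,c,N,T$ and $\varepsilon>0$,

$$\frac{\Delta^2}{N^2\varepsilon^2}\le V^*\le C\min\{n,\ \ln(e\kappa)\}\,\frac{\Delta^2}{N^2\varepsilon^2}.\tag{9}$$

The upper bound is achieved by $X(t)=x(t)+Z(t)$, where the noise has mean zero, is independent of the profiles, and has covariance matrix a multiple of the identity.

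The same holds if the matrices depend on time, the inputs have any dimension, and an output $F(t)x(t)$ is released in place of $x(t)$. In that case $\Delta$ and $\kappa$ refer to the corresponding matrix $H\neq0$.

*Proof.* By (8) and Propositions 4 and 5, it suffices to find suitable projections. Let $\mathcal O_s$ be the space of output trajectories that vanish before time $s$ and follow the unforced dynamics from some state at time $s$. Its dimension is at most $n$, and every column of $H$ lies in some $\mathcal O_s$. Let $P_s$ project onto $\mathcal O_s$, and put $\mathcal O_{T+1}=\{0\}$.

Let $\mathcal R_s$ be the space of signals supported at time $s$. Then $\mathcal O_s\subseteq\mathcal R_s\oplus\mathcal O_{s+1}$. Let $\mathcal R'_s$ be the orthogonal complement of $\mathcal O_s$ in this sum. For $s<s'$,

$$\mathcal R'_s\subseteq\mathcal R_s\oplus\cdots\oplus\mathcal R_{s'-1}\oplus\mathcal O_{s'}.$$

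The space $\mathcal R'_{s'}$ is supported at times $t\ge s'$ and is orthogonal to $\mathcal O_{s'}$. Hence the spaces $\mathcal R'_s$ are mutually orthogonal, as are the spaces $\mathcal R_s$. Let $Q_s$ and $Q'_s$ be the projections onto $\mathcal R_s$ and $\mathcal R'_s$. Then $P_s+Q'_s=Q_s+P_{s+1}$, so

$$P_s-P_{s'}=\sum_{s\le t<s'}Q_t-\sum_{s\le t<s'}Q'_t.$$

Bessel's inequality, applied to each of the two families, gives (4). ∎

The complements $\mathcal R'_s$ are those of the lossless embedding of a time-varying system (Dewilde and van der Veen, 1998).

If $M$ is stable, put $W=\sum_{t\ge0}(M^t)^\top M^t$. Then $\Delta^2$ is at most the largest diagonal entry of $W$ or $b^\top Wb$. So (9) is a bound in terms of H₂ norms that is uniform in $T$.

For comparison, Laplace noise of scale $1/(N\varepsilon)$ on the average profile gives the covariance $2HH^\top/(N\varepsilon)^2$. Independent Laplace noise on the output gives $2\|H\|_1^2I/(N\varepsilon)^2$. For $n=1$ and $M=b=1$, both have norm of order $T^2/(N\varepsilon)^2$, while Theorem 7 gives $V^*\asymp T/(N\varepsilon)^2$.

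**Remark 8.** The noise is drawn without reference to the data, so the release is causal. The agents may also add to their private inputs a public feedback computed from past releases. The new releases are then functions of the open-loop ones, so privacy is preserved, and the error $X(t)-x(t)$ is still $Z(t)$.

### 4.2 Performance Bound for Uniformly Damped Oscillators

**Assumption 1.** $M=rU$, where $U$ is orthogonal and $0<r\le1$.

The *memory* of the system is $L=\min\{T,\lfloor1/(1-r)\rfloor\}$, with $L=T$ when $r=1$. A *frequency* of $U$ is a number $\omega$ such that $e^{\mathrm i\omega}$ is an eigenvalue. Let $|x|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$.

**Definition 3.** A *resonance* of a list $\omega_1,\ldots,\omega_k$ is a nonzero $\eta\in\{-1,0,1\}^k$ with $|\sum_j\eta_j\omega_j|_{\mathbb T}<1/L$. Let $q_L(U)$ be the greatest length of a list of frequencies of $U$ that has no resonance.

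**Theorem 9.** Under Assumption 1, for every horizon $T$,

$$\sup_{b\in\mathbb R^{n\times n}}\frac{N^2\varepsilon^2V^*}{\Delta^2}\ \asymp\ q_L(U)+\ln(2n).\tag{10}$$

The upper bound is achieved by white noise. Moreover, there is an orthogonal matrix $b$, depending only on $U$ and $L$, for which the ratio is $\gtrsim q_L(U)$.

The proof is in Appendix B. It follows that neither term of the minimum in (9) can be improved in order, even for stable time-invariant systems with invertible $b$.

**Corollary 10.** For all integers $1\le q\le n/2$ there are a stable $M$ and an orthogonal $b$ such that, for all $T\ge2^q$,

$$\kappa\le2^q\qquad\text{and}\qquad V^*\gtrsim q\,\frac{\Delta^2}{N^2\varepsilon^2}.$$

*Proof.* Let $r=1-2^{-q}$, so that $L=2^q$. Let $U$ be the direct sum of the rotations by $\pi2^{-j}$, $1\le j\le q$, and an identity matrix. A nontrivial signed sum of these angles has absolute value in $[\pi2^{-q},\pi)$, so $q_L(U)\ge q$. Take the orthogonal $b$ of Theorem 9. Finally, $\|H\|_2\le\sum_{t\ge0}r^t=2^q$ and $\Delta\ge1$. ∎

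A set of frequencies is *quasi-independent* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes modulo $2\pi$. For a finite set $\Lambda$, let $q(\Lambda)$ be the size of its largest quasi-independent subset. A theorem of Pisier (1983) states that a set $\Omega$ of nonzero elements of a discrete abelian group is a Sidon set if and only if $q(\Lambda)/\#\Lambda$ is bounded away from zero over the nonempty finite subsets $\Lambda\subseteq\Omega$.

**Corollary 11.** For a nonempty finite set $\Lambda\subset(0,\pi)$, let $M$ be the direct sum of the rotations by its elements, so that $n=2\#\Lambda$. Let $\rho(\Lambda)$ be the limit superior of the left side of (10) as $T\to\infty$. Then $\rho(\Lambda)\asymp q(\Lambda)$. In particular, for $\Omega\subseteq(0,\pi)$, the ratio $\rho(\Lambda)/\#\Lambda$ is bounded away from zero over all nonempty finite $\Lambda\subseteq\Omega$ exactly when $\Omega$ is a Sidon set in the discrete group $\mathbb R/2\pi\mathbb Z$.

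*Proof.* There are finitely many signed sums, so $q_L(M)=q(\Lambda)\ge1$ for large $T$. Every element of $\Lambda$ is a signed sum of elements of a maximal quasi-independent subset. Thus $\#\Lambda\le3^{q(\Lambda)}$, which gives $\ln(2n)\lesssim q(\Lambda)$. ∎

If $\Lambda\cup\{\pi\}$ is rationally independent, then $\rho(\Lambda)\asymp n$. If $\Lambda=\{\omega,2\omega,\ldots,k\omega\}$, its subset sums take at most $k^2+1$ values, and so $\rho(\Lambda)\asymp\ln n$.

## 5. CONCLUSION

For unbiased estimation of the environmental trajectory under pure privacy, with the $\ell_1$ induced norm of the covariance as the criterion, the Cramér–Rao bound is tight up to a factor of order $n$. This holds for all linear systems and horizons, and the order $n$ is necessary in general. For uniformly damped oscillators, the worst-case factor over input matrices is determined by the resonances of the spectrum, together with a term $\ln(2n)$.

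The mechanism of Proposition 4 is explicit. That of Proposition 5 is obtained by a separation argument, and we claim neither an efficient construction of it nor good numerical constants. The analogue of Theorem 9 for unequal damping rates is not settled here.

## REFERENCES

Bairaktari, K., Dahl, M.E., and Larsen, K.G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. (2012). Unconditional differentially private mechanisms for linear queries. In *ACM Symposium on Theory of Computing*.

Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., and Palamidessi, C. (2013). Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies*, 82–102.

Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1–46.

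Dewilde, P. and van der Veen, A.J. (1998). *Time-Varying Systems and Computations*. Kluwer.

Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 290–330.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G.N. (2010). Differential privacy under continual observation. In *ACM Symposium on Theory of Computing*.

Fawaz, N., Muthukrishnan, S., and Nikolov, A. (2013). Nearly optimal private convolution. arXiv:1301.6447.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In *ACM Symposium on Theory of Computing*.

Harrison, C. and Leeman, E. (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

Koufogiannis, F., Han, S., and Pappas, G.J. (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.

Le Ny, J. and Pappas, G.J. (2014). Differentially private filtering. *IEEE Transactions on Automatic Control*, 59(2), 341–354.

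Lin, Y., Wang, E., Ma, Y.A., and Wang, Y.X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. In *ACM Symposium on Theory of Computing*.

Pisier, G. (1983). Arithmetic characterizations of Sidon sets. *Bulletin of the American Mathematical Society*, 8, 87–89.

Rodríguez-Piazza, L. (1987). Caractérisation des ensembles p-Sidon p.s. *Comptes Rendus de l'Académie des Sciences, Série I*, 305, 237–240.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147.

Wang, Y., Mitra, S., and Dullerud, G.E. (2017). Differential privacy and minimum-variance unbiased estimation in multi-agent control systems. In *Preprints of the 20th IFAC World Congress*, Toulouse.

## Appendix A. PROOF OF PROPOSITION 5

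We first reduce the proposition to a statement about weighted traces.

**Lemma A.1.** There are universal constants $C_1,C_2>0$ with the following property. Under the hypotheses of Proposition 5, for every $B\succeq0$ there is a mean-zero random vector $Z$ such that

$$[h]_Z\le C_1\sqrt n\,\Delta\ \text{ for all columns }h,\qquad \mathrm{tr}(B\,\mathrm{Cov}(Z))\le C_2\,\mathrm{tr}B.\tag{A.1}$$

To deduce the proposition, consider the covariance matrices of all square-integrable mean-zero vectors that satisfy the first condition in (A.1). They form a convex set $\mathcal C$, because mixtures preserve that condition. Suppose that $\mathcal C$ misses the open convex set of symmetric matrices $\Sigma'\prec2C_2I$. Then some symmetric $B\ne0$ satisfies $\mathrm{tr}(B\Sigma)\ge\mathrm{tr}(B\Sigma')$ for all $\Sigma\in\mathcal C$ and all such $\Sigma'$. This forces $B\succeq0$ and $\mathrm{tr}(B\Sigma)\ge2C_2\,\mathrm{tr}B$ on $\mathcal C$, contradicting Lemma A.1. Hence $\mathcal C$ contains a matrix below $2C_2I$, and Lemma 2 gives the proposition.

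It remains to prove Lemma A.1. Fix $B$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$ and an orthonormal eigenbasis, and put $\lambda_k=0$ for $k>m$. For $i\ge0$, let $E_i$ project onto the span of the eigenvectors with indices $16^i\le k<16^{i+1}$. Define

$$\Gamma=\sum_{i\ge0}2^{-i}E_i.$$

This matrix is invertible, and $\|\Gamma\|_2\le1$. We will split each column according to the singular values of $\Gamma P_s$. The parts at scale $2^{-i}$ will turn out to lie near about $16^i$ subspaces, and to have little weight on eigenvectors of index far below $16^i$.

**Lemma A.2.** Let $0<\tau\le1$. Every set $S\subseteq\{0,\ldots,T\}$ has a subset $S'$ of size $\lesssim\tau^{-4}$ such that each $s\in S$ has some $s'\in S'$ with $\|\Gamma P_s-\Gamma P_{s'}\|_2\le\tau$.

*Proof.* Let $s_0<\cdots<s_J$ be a maximal subset of $S$ for which the matrices $\Gamma P_{s_l}$ are more than $\tau$ apart. Let $\Gamma'$ be the sum of the terms of $\Gamma$ with $2^{-i}>\tau/2$. Then $\|\Gamma-\Gamma'\|_2\le\tau/2$ and

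$$\|\Gamma'\|_F^2\le\sum_{2^i<2/\tau}4^{-i}16^{i+1}\lesssim\tau^{-2}.$$

A difference of two projections has norm at most one, so $\|\Gamma'(P_{s_l}-P_{s_{l+1}})\|_F\ge\tau/2$. Applying (4) to each column of the symmetric matrix $\Gamma'$ gives $J\tau^2/4\le4\|\Gamma'\|_F^2$. ∎

The next lemma is a form of the theorem of Davis and Kahan (1970).

**Lemma A.3.** Let $\|A-A'\|_2\le\tau$ and $\sigma>0$. Let $v$ be a unit vector in the span of the right singular vectors of $A$ with singular values in $[\sigma/2,\sigma]$. Then $v$ is within $6\tau/\sigma$ of the span of the right singular vectors of $A'$ with singular values in $(\sigma/4,2\sigma)$.

*Proof.* Let $\hat A=\begin{bmatrix}0&A^\top\\A&0\end{bmatrix}$, and define $\hat A'$ likewise. Let $E$ be the spectral projection of $\hat A$ on $[\sigma/2,\sigma]$, and $E'$ that of $\hat A'$ on the complement of $(\sigma/4,2\sigma)$. With $\mu=3\sigma/4$,

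$$(\hat A'-\mu I)E'E=E'E(\hat A-\mu I)E+E'(\hat A'-\hat A)E.$$

Taking norms gives $\frac\sigma2\|E'E\|_2\le\frac\sigma4\|E'E\|_2+\tau$, so $\|E'E\|_2\le4\tau/\sigma$. The range of $E$ contains a vector $(v,y)$ with $|y|=1$. The first component of $(I-E')(v,y)$ lies in the required span and is within $4\sqrt2\,\tau/\sigma$ of $v$. ∎

*Proof of Lemma A.1.*

**Step 1: splitting the columns.** Let $\mathcal O_s^i$ be the span of the right singular vectors of $\Gamma P_s$ with singular values in $(2^{-i-1},2^{-i}]$. For $i\ge0$ these spaces form an orthogonal decomposition of the range of $P_s$. Put

$$\tilde{\mathcal O}_s^i=\mathcal O_s^{i-1}\oplus\mathcal O_s^i\oplus\mathcal O_s^{i+1},\qquad d_i(s)=\dim\tilde{\mathcal O}_s^i,$$

where $\mathcal O_s^{-1}=\{0\}$. Then $\sum_{i\ge0}d_i(s)\le3n$.

For each column $h$, choose $s$ with $h$ in the range of $P_s$, and write $h=\sum_ih^i$ with $h^i\in\mathcal O_s^i$. For $i\ge0$ and $d\ge1$, let $\mathcal K_{i,d}$ be the set of unit vectors $h^i/|h^i|$ arising from columns with $h^i\neq0$ and $d_i(s)=d$. Only finitely many of these sets are nonempty. Every $v\in\mathcal K_{i,d}$ satisfies $|\Gamma v|\le2^{-i}$.

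**Step 2: covering numbers.** Let $0<\delta\le1$. Apply Lemma A.2 to $S=\{s:d_i(s)=d\}$ with $\tau=2^{-i}\delta/24$. By Lemma A.3, each point of $\mathcal K_{i,d}$ is within $\delta/4$ of the unit ball of some $\tilde{\mathcal O}_{s'}^i$ with $s'\in S'$. There are $\lesssim16^i\delta^{-4}$ such balls. Each has dimension $d$, so it is covered by $(1+8/\delta)^d$ balls of radius $\delta/4$. This covers $\mathcal K_{i,d}$ by balls of radius $\delta/2$, and choosing a point of $\mathcal K_{i,d}$ in each ball that meets it gives

$$\mathcal N(\mathcal K_{i,d},\delta)\le16^i(2/\delta)^{C_0d}\tag{A.2}$$

for a universal constant $C_0$.

Lemma 1 now provides sets $\mathcal K_{i,d}^j$ with at most $16^i2^{C_0d(j+1)}$ elements. These elements satisfy $|y|\le2^{1-j}$ and $|\Gamma y|\le2^{1-i}$.

**Step 3: the noise.** Split each $y\in\mathcal K_{i,d}^j$ as $y=y_0+\cdots+y_i$, where

$$y_0=\sum_{i'\ge i}E_{i'}y,\qquad y_l=E_{i-l}\,y\quad(1\le l\le i).$$

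For $l\ge1$ we have $|y_l|\le2^{i-l}|\Gamma y|\le2^{1-l}$. Together with $|y_l|\le|y|$, this gives

$$|y_l|\le2\cdot2^{-(j+l)/2}\qquad(0\le l\le i).\tag{A.3}$$

Let $Z$ be the noise of Lemma 3 with one kick in the direction of each nonzero $y_l$, for all $i,d,j$ and $y$. The rate of this kick is

$$p=2^{-(C_0+1)d(j+1)}\,32^{-l}.$$

**Step 4: privacy.** By (2), (A.3) and subadditivity, each $v\in\mathcal K_{i,d}$ satisfies

$$[v]_Z\lesssim\sum_{j,l\ge0}2^{-(j+l)/2}\sqrt{d(j+1)+l}\lesssim\sqrt d.$$

For a column $h$, the Cauchy–Schwarz inequality then gives

$$[h]_Z\lesssim\sum_i|h^i|\sqrt{d_i(s)}\le\sqrt{3n}\,|h|.$$

**Step 5: variance.** The vector $y_l$ lies in the span of the eigenvectors of $B$ with index at least $16^{i-l}$. Its direction $v$ therefore satisfies $v^\top Bv\le\lambda_{16^{i-l}}$. Summing over all kicks,

$$\sum p\,v^\top Bv\le\sum_{d\ge1}\sum_{j\ge0}2^{-d(j+1)}\sum_{0\le l\le i}16^i32^{-l}\lambda_{16^{i-l}}\lesssim\sum_{l\ge0}2^{-l}\sum_{k\ge0}16^k\lambda_{16^k}.$$

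Since the eigenvalues are nonincreasing, $\sum_k16^k\lambda_{16^k}\le\frac{16}{15}\mathrm{tr}B$. By (2), $\mathrm{tr}(B\,\mathrm{Cov}(Z))\lesssim\mathrm{tr}B$. ∎

## Appendix B. PROOF OF THEOREM 9

Write $q=q_L(U)$. We first show that $q$ governs the covering numbers of the orbits of $U$. The link between such covering numbers and quasi-independent sets goes back to Pisier (1983) and Rodríguez-Piazza (1987). We need a version with finite resolution and arbitrary amplitudes, which we prove directly.

For an integer $\ell\ge1$, let $\Phi_\ell(x)=|\ell^{-1}\sum_{s=1}^\ell e^{\mathrm isx}|^2$. Then

$$0\le\Phi_\ell(x)\le\min\Big\{1,\frac{\pi^2}{\ell^2|x|_{\mathbb T}^2}\Big\},\qquad \Phi_\ell(x)\ge\tfrac12\ \text{ if }|x|_{\mathbb T}\le1/\ell.\tag{B.1}$$

Given a list of frequencies, put $\omega_A=\sum_{j\in A}\omega_j$. Let $A,A'$ be independent random sets that contain each index independently with probability $p$. Expanding the square in $\Phi_\ell$ gives

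$$\mathbb E\,\Phi_\ell(\omega_A-\omega_{A'})=\frac1{\ell^2}\sum_{s,s'=1}^\ell\prod_j\Big(1-4p(1-p)\sin^2\frac{(s-s')\omega_j}2\Big).\tag{B.2}$$

**Lemma B.1.** Let $k=q+1$ and $\nu\ge k$, and put $R=\lceil(3e\nu/k)^k\rceil$. For any frequencies $\omega_1,\ldots,\omega_\nu$ of $U$, with repetitions allowed, the sums $\omega_A$ are covered modulo $2\pi$ by at most $4R^3$ closed arcs of length $1/L$.

*Proof.* At most $3^k\binom\nu k\le R$ nonzero vectors $\eta\in\{-1,0,1\}^\nu$ have support of size at most $k$. Choose weights $w_j\in\{1,\ldots,2R\}$ with $\sum_j\eta_jw_j\ne0$ for all of them. Such weights exist, because uniformly random weights violate each condition with probability at most $1/(2R)$.

Call $A$ *reduced* if there is no resonance $\eta$ with support of size at most $k$ such that

$$\sum_j\eta_jw_j>0,\qquad\{j:\eta_j=1\}\subseteq A,\qquad\{j:\eta_j=-1\}\cap A=\emptyset.$$

If $A$ is not reduced, remove the indices with $\eta_j=1$ and insert those with $\eta_j=-1$. This lowers the total weight by at least one and moves $\omega_A$ by less than $1/L$ modulo $2\pi$. Hence every $\omega_A$ is within $2\nu R/L$ of the sum of a reduced set.

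Every set $S$ of $k$ indices supports a resonance $\eta$, because $k>q$. Changing its sign if necessary, we may assume $\sum_j\eta_jw_j>0$. Then no reduced set meets $S$ in exactly $\{j:\eta_j=1\}$. The Sauer–Shelah lemma (Sauer, 1972) states that a family of subsets of a $\nu$-element set that omits some intersection pattern on every $k$-element set has at most $\sum_{i<k}\binom\nu i$ members. So there are at most $(e\nu/k)^k\le R$ reduced sets. Each needs at most $4\nu R$ arcs, and $\nu\le R$. ∎

**Lemma B.2.** There is a universal constant $C_3$ such that, for $|v|\le1$, $0<\delta\le1$ and any set $S$ of at most $L$ consecutive integers,

$$\mathcal N(\{U^{-s}v:s\in S\},\delta)\le(2/\delta)^{C_3(q+1)}.$$

*Proof.* We may assume $|v|=1$. By the spectral theorem, there is a probability measure $\mu$ on the frequencies of $U$ with

$$\gamma(t)^2:=|U^tv-v|^2=\int4\sin^2(t\omega/2)\,d\mu(\omega).$$

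Draw $\omega_1,\ldots,\omega_\nu$ independently from $\mu$, and use (B.2) with $p=1/2$ and $\ell=L$. For every draw, Lemma B.1 and the Cauchy–Schwarz inequality show that $\omega_A$ and $\omega_{A'}$ lie in a common arc with probability at least $1/(4R^3)$. Using (B.1) and averaging over the draw,

$$\frac1{L^2}\sum_{s,s'=1}^L\Big(1-\frac{\gamma(s-s')^2}4\Big)^\nu\ge\frac1{8R^3}.$$

The terms with $\gamma(s-s')>\delta/2$ are at most $e^{-\nu\delta^2/16}$. Take $\nu=k\lceil C_4\delta^{-4}\rceil$. Then $\nu\delta^2\ge kC_4\delta^{-2}$, while $\ln R\lesssim k\ln(2C_4/\delta)$. So $e^{-\nu\delta^2/16}\le1/(16R^3)$ when the universal constant $C_4$ is large enough.

It follows that at least $L^2/(16R^3)$ pairs have $\gamma(s-s')\le\delta/2$. Each difference arises from at most $L$ pairs. Hence the set $S_0=\{t\in\mathbb Z:|t|<L,\ \gamma(t)\le\delta/2\}$ has at least $L/(16R^3)$ elements.

Choose a maximal set of times $s\in S$ whose points $U^{-s}v$ are more than $\delta$ apart. These points form a $\delta$-net. The translates $s+S_0$ are disjoint and lie in an interval of at most $3L$ integers. The net therefore has at most $48R^3\le(2/\delta)^{C_3k}$ points. ∎

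**Lemma B.3.** Let $q\ge1$ and $\ell=\lceil L/4\rceil$. There is a unit vector $v$ whose orbit under $U$ spans a space of dimension at most $2q$, and such that $\{U^{-s}v:1\le s\le\ell\}$ contains $J\gtrsim(6/5)^q$ points that are at least $1/4$ apart.

*Proof.* Let $\omega_1,\ldots,\omega_q$ have no resonance. The numbers $\cos\omega_j$ are distinct, so the $U$-invariant spaces $\ker(U+U^\top-2\cos\omega_j\,I)$ are mutually orthogonal. Choose a unit vector $v_j$ in each, and let $v=q^{-1/2}\sum_jv_j$. The orbit of $v$ lies in the span of the vectors $v_j$ and $Uv_j$, and

$$\gamma(t)^2:=|U^tv-v|^2=\frac4q\sum_j\sin^2(t\omega_j/2).$$

Use (B.2) with $p=1/4$. Distinct subsets have sums at least $1/L$ apart modulo $2\pi$, and each subset has probability at most $(3/4)^q$. By (B.1), the left side of (B.2) is at most

$$(3/4)^q\Big(1+2\sum_{i\ge1}\frac{\pi^2L^2}{\ell^2i^2}\Big)\lesssim(3/4)^q.$$

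On the right side, $1-\frac34y\ge4^{-y}$ for $y\in[0,1]$. So all terms are positive, and those with $\gamma(s-s')\le1/2$ are at least $4^{-q/16}$. Since $\frac34\cdot4^{1/16}<\frac56$, the proportion of such pairs is $\lesssim(5/6)^q$.

Take a maximal $1/4$-separated subset of the orbit segment, of size $J$. Assign each time to a nearest point of this subset. Two times with the same assignment have $\gamma(s-s')\le1/2$, and the proportion of such pairs is at least $1/J$. ∎

*Proof of Theorem 9.* By (8), we must estimate $V(H)/\Delta^2$. Apply the orthogonal change of variables $x(t)\mapsto U^{-t}x(t)$, which preserves the hypotheses of Lemmas 2 and 6. Let $b_j$ be the columns of $b$. Let $g_s(t)=r^{t-s}$ for $s\le t\le T$, and $g_s(t)=0$ for $t<s$. The columns of $H$ become the Kronecker products

$$g_0\otimes e_j\qquad\text{and}\qquad g_s\otimes U^{-s}b_j\quad(1\le s\le T).$$

Put $\ell=\lceil L/4\rceil$. The definition of $L$ gives

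$$1-t/L\le r^t\le e^{1-t/(2L)}\quad(0\le t\le T),\qquad |g_s|^2\le2L\quad(0\le s\le T).\tag{B.3}$$

In particular $r^{2t}\ge1/2$ for $0\le t\le L/4$. Since $\ell+\lfloor L/4\rfloor\le T$, we get $|g_s|^2\ge L/8$ for $s\le\ell$. With $\alpha=\max\{1,\max_j|b_j|\}$, it follows that

$$\alpha^2L/8\le\Delta^2\le2\alpha^2L.\tag{B.4}$$

**Upper bound.** Divide $\{0,\ldots,T\}$ into consecutive windows of $L$ times, the last possibly shorter. Let $\mathcal K_w$ consist of the columns that start in window $w$, divided by $\alpha\sqrt{2L}$. This set lies in the unit ball. For $s,s'$ in one window, (B.3) gives

$$|g_s-g_{s'}|^2\le|s-s'|+2L(1-r^{|s-s'|})^2\le3|s-s'|.$$

So the vectors $g_s/\sqrt{2L}$ of a window have a $\delta$-net of size $\lesssim\delta^{-2}$. Apply Lemma B.2 to the $2n$ vectors $e_j/\alpha$ and $b_j/\alpha$, and take products of the nets at precision $\delta/4$. This covers $\mathcal K_w$ by balls of radius $\delta/2$ and yields

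$$\mathcal N(\mathcal K_w,\delta)\le(2/\delta)^d,\qquad 1\le d\lesssim q+\ln(2n).$$

Take the sets $\mathcal K_w^j$ of Lemma 1. For $y\in\mathcal K_w^j$ and $l\ge0$, let $y_l$ be the restriction of $y$ to window $w+l$. Then $y=\sum_ly_l$, and (B.3) gives $|y_l|\lesssim\min\{2^{-j},e^{-l/2}\}$. Let $Z$ be the noise of Lemma 3 with a kick of rate $2^{-(d+1)(j+1)-l}$ in the direction of each nonzero $y_l$.

Each kick is supported in one window, and the rates of the kicks in any window sum to at most $\sum_{j,l\ge0}2^{-(j+1)-l}=2$. Hence $\mathrm{Cov}(Z)\preceq5I$. Every $v\in\mathcal K_w$ satisfies

$$[v]_Z\lesssim\sum_{j,l\ge0}2^{-j/2}e^{-l/4}\sqrt{d(j+1)+l}\lesssim\sqrt d.$$

Lemma 2 and (B.4) give a white mechanism with variance $\lesssim d\alpha^2L\lesssim(q+\ln(2n))\Delta^2$.

**Lower bound of order $q$.** Since $V(H)\ge\Delta^2$ always holds, we may assume that $q$ exceeds a large universal constant. Take $v$ from Lemma B.3, and let $b$ be an orthogonal matrix with first column $v$. Then $\Delta^2\le2L$.

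Let $\Pi$ project onto the vectors $g_\ell\otimes y$ with $y$ in the span of the orbit of $v$. Its rank is at most $2q$. For $1\le s\le\ell$,

$$\Pi(g_s\otimes U^{-s}v)=r^{\ell-s}\,g_\ell\otimes U^{-s}v,\qquad r^{\ell-s}\ge3/4.$$

So there are inputs $u_s$ with $\|u_s\|_1\le1$ and $\Pi Hu_s=\frac34g_\ell\otimes U^{-s}v$. By Lemma B.3, $J\gtrsim(6/5)^q$ of these points are at least $\frac3{16}\sqrt{L/8}$ apart. Lemma 6 gives $V(H)\gtrsim qL\gtrsim q\Delta^2$.

**Lower bound of order $\ln(2n)$.** Again by $V(H)\ge\Delta^2$, we may assume $k=\lfloor\log_2n\rfloor\ge2$. By comparison of volumes, the unit ball of a $k$-dimensional subspace of $\mathbb R^n$ contains $2^k$ points that are at least $1/2$ apart. Use them as columns of $b$, and set the other columns to zero. Then $\Delta^2\le2L$. The corresponding columns $g_1\otimes U^{-1}b_j$ lie in a $k$-dimensional space and are at least $\frac12\sqrt{L/8}$ apart. Lemma 6 gives $V(H)\gtrsim kL\gtrsim\ln(2n)\Delta^2$.

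The larger of the two lower bounds is at least their average, which proves (10). ∎
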